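# Optimal Query Complexity of Learning Canonical Register Automata over Ordered Data Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic register automata (DRAs) over ordered domains store input values and compare them with later inputs. Li, Tang and Yen showed that a canonical DRA with $n$ states and $m$ transitions can be learned with $m(n-1)$ equivalence queries, $m$ memorability queries and $O(dmn+m^3n^3)$ membership queries, where $d$ bounds the length of counterexamples. We reduce these numbers to $N$, $M$ and $O(MN+N\log d)$. Here $N\le n$ and $M\le m$ count states and transitions up to the order in which stored values arrived, and they can be exponentially smaller than $n$ and $m$. We also prove unconditional lower bounds. Every polynomial-time learner needs $\Omega(N)$ equivalence queries and $(1-o(1))M$ memorability queries, and every learner with linearly many equivalence queries needs $\Omega(MN)$ membership queries. Finally, we improve the upper bounds for equivalence and memorability of DRAs from PSPACE to PTIME, so the teacher can also be implemented in polynomial time.

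## 1 Introduction

Angluin's $L^*$ algorithm [1] identifies a regular language by questioning a teacher. The learner may test individual words, and it may propose automata, which the teacher approves or refutes by a counterexample. The cost of such *active learning* is measured mainly by the number of queries. For finite automata, Rivest and Schapire [17] showed that one equivalence query per state and roughly one membership query per pair of a state and a transition suffice.

Register automata [13] extend finite automata to infinite alphabets. We study the deterministic model of Benedikt, Ley and Puppis [6] over $(\mathbb Q,<)$ and $(\mathbb Z,<)$, in which every recognizable language has a canonical automaton. Li, Tang and Yen [14] gave a polynomial-time learner for this model. Their teacher also answers *memorability queries*, which ask for the values of a word that matter for its continuations.

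The bounds of [14] are far above those for finite automata, for two reasons. First, table rows are compared through a renaming that depends on the pair being compared. The resulting relation is not an equivalence, and each transition may have to be corrected many times. Second, a canonical DRA records the order in which its stored values last occurred, even if the language does not depend on it.

**Contributions.** We remove both sources of cost and prove corresponding lower bounds. Let $n$ and $m$ be the numbers of states and transitions of the canonical DRA, and let $d$ bound the length of counterexamples. The parameters $N\le n$ and $M\le m$ are defined in Sect. 3.

| | Equivalence | Memorability | Membership |
|---|---|---|---|
| Li, Tang and Yen [14, Sect. 4.1] | $m(n-1)$ | $m$ | $O(dmn+m^3n^3)$ |
| Upper bounds (Theorem 11) | $N$ | $M$ | $O(MN+N\log d)$ |
| Lower bounds (Theorem 12) | $\Omega(N)$ | $(1-o(1))M$ | $\Omega(MN)$ |

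The first two lower bounds apply to all polynomial-time learners, and the third to all learners with linearly many equivalence queries. They hold on languages with $N=n$ and $M=m$. On other languages the improvement is exponential: for a language that describes sorting $k$ numbers, the learner of [14] asks at least $k!$ queries, and ours asks $O(k^3+k\log d)$.

The main technical difficulty is the lower bound for memorability queries, since a learner may try to replace them by polynomially many other queries. We construct automata in which almost every transition keeps its own secret subset of the registers. All these transitions enter one shared component. Until a transition's secret is known, the behavior behind it looks like that of an exponentially large automaton.

We also show that configuration equivalence, language equivalence and memorability over $(\mathbb Q,<)$ are in PTIME. The bounds in [14] are PSPACE. Polynomial-time minimization over $\mathbb Q$ and $\mathbb Z$ follows.

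**Related Work.** Memorability queries are due to Balachander, Filiot, Gentilini and Tzevelekos [3]. For equality tests, they gave a polynomial-time learner and teacher and combined the two into a minimization algorithm, as we do for ordered domains. Learners without memorability queries include those based on tree queries [8, 9, 10] and on nominal sets [11, 15]. Their known worst-case bounds are superpolynomial.

Our learner uses the counterexample analysis of Rivest and Schapire [17]. Least supports come from Bojańczyk, Klin and Lasota [7]. Venhoek, Moerman and Rot [18] observed that an orbit over $(\mathbb Q,<)$ is described by the size of its support alone. Our sorted automata are nominal automata in their representation.

Polynomial-time equivalence is known for equality tests [3, 11, 16]. For ordered data, [18] gives a version of Moore's minimization algorithm that is polynomial in the number of orbits. It works on pairs of configurations, which have exponentially many orbits in the number of registers. We follow Moore's scheme but avoid enumerating these pairs.

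Our lower bounds for equivalence and membership queries adapt adversary arguments for finite automata [4, 5]; see also [12]. The bound for memorability queries builds on Angluin's idea [2] of refuting every small hypothesis by a counterexample that is valid for almost all targets.

## 2 Preliminaries

Write $[r]=\{1,\dots,r\}$. Let $G$ be the group of increasing bijections of $\mathbb Q$. It acts letterwise on words and elementwise on sets. Two words have the same *type*, written $u\sim v$, if $v=\pi u$ for some $\pi\in G$. Every increasing bijection between finite subsets of $\mathbb Q$ extends to an element of $G$. In algorithms we extend it by linear interpolation, with slope 1 on the unbounded pieces. A *data language* is a set $L\subseteq\mathbb Q^*$ with $\pi L=L$ for all $\pi\in G$.

A *DRA* [6, 14] has finitely many states, some of them final, and a finite transition set $\Delta$. Each state has a fixed number of registers, and the initial state has none. A configuration $(p,v)$ consists of a state and a duplicate-free word $v$ filling its registers. A transition $(p,\tau,E,q)$ applies to the letter $a$ if $va$ has type $\tau$. It moves to $q$ and stores $va$ with the positions in $E$ deleted. If $a$ occurs in $v$, the older copy must be deleted. There is at most one transition for each pair $(p,\tau)$.

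A DRA is *complete* if every word has a run. It is *well-typed* if the state determines the type of the register word. A state with $r$ registers in a complete well-typed DRA has $2r+1$ transitions.

**Definition 1** (cf. [14, App. G]). A letter $a$ of $u$ is *memorable* for $L$ if there are a word $z$ and a value $b$ such that replacing $a$ by $b$ throughout $uz$ preserves its type, and exactly one of $uz$ and $u[a\mapsto b]\,z$ is in $L$. The word $\mathit{mem}(u)$ lists the memorable letters of $u$ in the order of their last occurrences.

Write $u\cong v$ if $\mathit{mem}(u)\sim \mathit{mem}(v)$ and, whenever $\mathit{mem}(u)x\sim \mathit{mem}(v)y$, we have $ux\in L\Leftrightarrow vy\in L$.

**Theorem 2** ([6]; see [14, Sect. 3]). A data language $L$ is DRA-recognizable iff $\cong$ has finite index. In that case $L$ has a unique minimal complete well-typed DRA $\mathcal C_L$, whose configuration after reading $u$ is $([u]_{\cong},\mathit{mem}(u))$.

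Throughout, $n$ and $m$ are the numbers of states and transitions of $\mathcal C_L$. A learner may ask three kinds of queries:

- $\mathsf{MQ}(u)$ tells whether $u\in L$.
- $\mathsf{Mem}(u)$ returns $\mathit{mem}(u)$.
- $\mathsf{EQ}(\mathcal H)$ confirms that $\mathcal H$ recognizes $L$, or returns a word on which they differ.

Learners are deterministic. As in [1], a learner runs in *polynomial time* if, at every moment, the time used is bounded by a fixed polynomial in $m$ and the size of the largest counterexample received so far.

A DRA is minimal over $\mathbb Z$ iff it is minimal over $\mathbb Q$, and queries over $\mathbb Q$ translate one for one into queries over $\mathbb Z$ [14, Sect. 3 and App. C]. We therefore work over $\mathbb Q$. The learning bounds carry over to $\mathbb Z$, with parameters taken from the language of the same DRA over $\mathbb Q$.

## 3 Residuals and Sorted Automata

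This section separates the future behavior of a word from the order in which its memorable values arrived.

The *residual* of $u$ is $L_u=\{z\mid uz\in L\}$. It satisfies $L_{\pi u}=\pi L_u$. A finite set $C\subseteq\mathbb Q$ *supports* $K\subseteq\mathbb Q^*$ if $\pi K=K$ for every $\pi\in G$ fixing $C$ pointwise. For example, the letters of $u$ support $L_u$. Every finitely supported $K$ has a least support $\operatorname{supp}K$, contained in all its supports, and $\operatorname{supp}(\pi K)=\pi\operatorname{supp}K$ [7].

**Definition 3.** Write $u\approx v$ if $L_v=\pi L_u$ for some $\pi\in G$. The *rank* of $u$ is $|\operatorname{supp}L_u|$. Let $N$ be the number of $\approx$-classes. Let $M$ be the sum of $2r+1$ over these classes, where $r$ is the rank of the class.

**Lemma 4.**

1. If $K$ is finitely supported and $\pi,\pi'\in G$ map $\operatorname{supp}K$ onto the same set $X$, then $\pi K=\pi'K$. We denote this language by $K\langle X\rangle$.
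2. The set of letters of $\mathit{mem}(u)$ is $\operatorname{supp}L_u$.
3. $u\cong v$ iff $u\approx v$ and $\mathit{mem}(u)\sim \mathit{mem}(v)$.

It follows that $N\le n$ and $M\le m$. The gap can be large.

**Example 5.** Let $L$ consist of the words $uv$ in which $u$ lists $k$ distinct values and $v$ lists the same values in increasing order. There is one $\approx$-class for the extendable prefixes of each length $0,\dots,2k$, and one for the words with empty residual. Hence $N=2k+2$ and $M=2k^2+2k+2$. Every word $u$ of $k$ distinct values has $\mathit{mem}(u)=u$, so $m\ge n\ge k!$. ∎

For $X=\{x_1<\dots<x_r\}$, define $\operatorname{slot}_X(a)\in[2r+1]$ as follows. It is $2i$ if $a=x_i$. It is $2i+1$ if $a\notin X$ and exactly $i$ elements of $X$ lie below $a$. Put $V_r=\{2,4,\dots,2r\}$, so that $\operatorname{slot}_{V_r}(j)=j$ for all $j\in[2r+1]$.

**Definition 6 (Sorted Automaton).** A *sorted automaton* $\mathcal B$ has finitely many states, each with a rank, an initial state of rank 0, and a set of final states. For each state $q$ of rank $r$ and each $j\in[2r+1]$, it has a transition $\delta(q,j)=(q',J)$, where $J\subseteq V_r\cup\{j\}$ and $|J|$ is the rank of $q'$.

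A configuration is a pair $(q,X)$, where $X\subseteq\mathbb Q$ and $|X|$ is the rank of $q$. On a letter $a$ with $\operatorname{slot}_X(a)=j$, it moves to
$$\bigl(q',\{x\in X\cup\{a\}\mid \operatorname{slot}_X(x)\in J\}\bigr).$$
We write $L(q,X)$ for the language accepted from $(q,X)$, and $\|\mathcal B\|$ for the number of transitions.

Runs commute with $G$. Thus $L(q,\pi X)=\pi L(q,X)$, and $X$ supports $L(q,X)$. Consequently, a sorted automaton for $L$ stores all memorable values and has at least $N$ states and $M$ transitions.

The *expansion* of $\mathcal B$ is the complete well-typed DRA that simulates $\mathcal B$ and stores the same values in the order of their last occurrences. Its states are the reachable pairs $(q,\theta)$, where $\theta$ is the type of the register word. The opposite translation is cheap.

**Lemma 7.** Every DRA, well-typed or not, can be converted in polynomial time into an equivalent sorted automaton with at most $|\Delta|+2$ states. With one more state, the language of any given configuration can be represented as well.

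The proofs for this section are in App. A.

## 4 Active Learning of DRAs

We first present the learner, then the lower bounds, and finally the algorithms that answer its queries. The proofs are in Apps. B–D.

### 4.1 Learning DRAs with Memorability Queries

Fix a DRA-recognizable target $L$. Call a word $u$ of rank $r$ *normal* if $\operatorname{supp}L_u=V_r$. The empty word is normal. By Lemma 4(1), two normal words are $\approx$-equivalent iff their residuals are equal. We therefore normalize each word once, when it enters the table, and afterwards compare rows by equality.

Let $u$ be normal of rank $r$, and let $j\in[2r+1]$. One query $\mathsf{Mem}(u\cdot j)$ gives the set $J_{u,j}=\operatorname{supp}L_{u\cdot j}$. Since $V_r\cup\{j\}$ supports $L_{u\cdot j}$, we have $J_{u,j}\subseteq V_r\cup\{j\}$. Take $\pi_{u,j}\in G$ mapping $J_{u,j}$ onto $V_{|J_{u,j}|}$, and define the *extension*
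$$u^j=\pi_{u,j}(u\cdot j).$$
It is normal, and $\mathit{mem}(u^j)=\pi_{u,j}\,\mathit{mem}(u\cdot j)$ is known without a further query.

The learner has two variants. The *compact* variant uses the signature $\operatorname{sig}(v)=|\mathit{mem}(v)|$. The *explicit* variant uses $\operatorname{sig}(v)=\mathit{mem}(v)$.

**Definition 8 (Observation Table and Hypothesis).** A table consists of a finite set $U$ of normal words and a finite set $S$ of suffixes, both containing $\varepsilon$. For each word $v$ that belongs to $U$ or is an extension of a word in $U$, it records
$$\operatorname{row}(v)=(\operatorname{sig}(v),\ L_v\cap S).$$
The words of $U$ must have pairwise distinct rows. The table is *closed* if every extension has the row of a word in $U$.

A closed table defines a sorted automaton $\mathcal H$. Its states are the words of $U$ with their ranks, its initial state is $\varepsilon$, and its final states are $U\cap L$. Its transitions are $\delta(u,j)=(u',J_{u,j})$, where $u'\in U$ has the row of $u^j$.

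**Lemma 9.** On a word $u\in U$ of rank $r$, the automaton $\mathcal H$ reaches $(u,V_r)$. In the explicit variant, the states of its expansion are exactly the pairs $(u,\text{type of }\mathit{mem}(u))$ with $u\in U$.

In the explicit variant we may therefore regard $\mathcal H$ itself as a well-typed DRA. To analyze a counterexample, we replace a prefix by the state it reaches, rename the remaining suffix accordingly, and search for a position at which membership changes.

**Lemma 10.** From a counterexample of length $\ell$, at most $\lceil\log_2\ell\rceil$ membership queries find normal words $v,v'$ and a suffix $z$ such that $L_v\cap S=L_{v'}\cap S$ and $z$ belongs to exactly one of $L_v,L_{v'}$.

**Algorithm 1: The learner.** Whenever $U$ or $S$ grows, the missing table entries are filled by queries.

1. Set $U=S=\{\varepsilon\}$.
2. While some extension $u^j$ has a row that no word of $U$ has, add $u^j$ to $U$.
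3. Construct $\mathcal H$ and ask $\mathsf{EQ}(\mathcal H)$. If the answer is positive, return $\mathcal H$.
4. Add the suffix $z$ of Lemma 10 to $S$ and go to step 2.

**Theorem 11.** Let $d\ge1$ bound the length of the counterexamples. The compact variant of Algorithm 1 returns a sorted automaton with $N$ states whose expansion is isomorphic to $\mathcal C_L$. It asks at most

- $N$ equivalence queries,
- $M$ memorability queries, and
- $(M+1)N+(N-1)\lceil\log_2 d\rceil$ membership queries.

Its running time is polynomial in $M$ and the size of the counterexamples.

The explicit variant returns $\mathcal C_L$, and all its hypotheses are well-typed DRAs with at most $n$ states. It satisfies the same bounds with $m$ in place of $M$ and with $N$ unchanged.

Each counterexample separates two more of the $N$ residuals of normal words, so the table never has more than $N$ columns.

The compact query bounds also hold for the teacher of [14], which accepts only DRAs: the learner submits expansions. These may be large. The explicit variant keeps the running time polynomial for that teacher.

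### 4.2 Lower Bounds

The following bounds allow arbitrary DRAs and sorted automata as hypotheses. They use no complexity-theoretic assumption.

**Theorem 12.** In each of the following cases there are infinitely many targets, all with $N=n$ and $M=m$, on which some teacher forces the stated number of queries.

1. For every polynomial-time learner and every $\eta>0$: at least $(1-\eta)M$ memorability queries.
2. For every polynomial-time learner: at least $cN$ equivalence queries, where $c>0$ depends only on the learner.
3. For every learner that always asks $O(n)$ equivalence queries, regardless of its running time and its use of memorability queries: at least $MN/96$ membership queries.

For (2) and (3), we store $k$ values and use the gaps between them as a finite alphabet, in a way that makes memorability queries useless.

For (1), the automaton encodes a bit by deleting the leftmost or the rightmost of three stored intervals. The middle interval then becomes the first or the second of the remaining two. The middle intervals are known to the learner, and the outer ones are secret. On words that avoid the outer intervals, the automaton appears to remember $t$ bits in its control state. Every small hypothesis fails on such a word, and this failure reveals almost nothing about the secret.

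### 4.3 Complexity of Decision Problems

*Configuration equivalence* asks whether two configurations of given automata accept the same language. *Language equivalence* is the case of initial configurations. *Memorability* asks whether a given letter of a given word is memorable for the language of a given automaton.

**Theorem 13.** Configuration equivalence, language equivalence and memorability are in PTIME for sorted automata and for DRAs over $(\mathbb Q,<)$, well-typed or not. Inequivalent configurations of a sorted automaton $\mathcal B$ are separated by a word of length less than $\|\mathcal B\|$, and a shortest such word can be computed in polynomial time.

Apply the length bound to the disjoint union of a compact hypothesis and the final automaton of Theorem 11. Shortest counterexamples then have length less than $2M$, so with this teacher the learner asks $O(MN)$ membership queries.

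**Corollary 14.** Over both $(\mathbb Q,<)$ and $(\mathbb Z,<)$, the minimal well-typed DRA equivalent to a given DRA can be computed in polynomial time.

## 5 Conclusion and Discussion

With memorability queries, DRAs over ordered domains can be learned within the bounds that Rivest and Schapire obtained for finite automata. The bounds hold even in terms of the smaller parameters $N$ and $M$. In the worst case, no polynomial-time learner saves a constant fraction of the memorability queries, or more than a constant factor of the equivalence queries.

Our lower bound on membership queries assumes linearly many equivalence queries, and we have not determined the trade-off when many more are allowed. We also do not claim that the term $N\log d$ is necessary. It is dominated by $MN$ whenever $d\le 2^M$.

## A Missing Proofs of Section 3

**Proof of Lemma 4.** (1) The increasing map $\pi^{-1}\pi'$ sends the finite set $\operatorname{supp}K$ onto itself. It therefore fixes this set pointwise, and so it fixes $K$.

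(2) Let $C$ be the set of letters of $u$, and let $a\in C$. Let $I$ be the largest open interval that contains $a$ and avoids $C\setminus\{a\}$. Put $u_b=u[a\mapsto b]$ for $b\in I$. These words are exactly the images of $u$ under the elements of $G$ that fix $C\setminus\{a\}$ pointwise. Hence
$$a\notin\operatorname{supp}L_u\iff L_{u_b}=L_u\text{ for all }b\in I.$$
The right-hand side implies that $a$ is not memorable.

Conversely, suppose that $a$ is not memorable in $u$. By renaming, $b$ is not memorable in $u_b$, for every $b\in I$. Fix $z$, and let $f(b)$ be the truth value of $u_bz\in L$. Definition 1 gives $f(b)=f(c)$ whenever $b,c\in I$ and no letter of $z$ other than $b$ lies in the closed interval between them. The letters of $z$ cut $I$ into finitely many open pieces. The function $f$ is constant on each piece, and its value at a cut point agrees with both adjacent pieces. Thus $f$ is constant. As $z$ was arbitrary, $L_{u_b}=L_u$ for all $b\in I$.

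(3) Assume $\mathit{mem}(u)\sim \mathit{mem}(v)$. The remaining condition in the definition of $u\cong v$ says that $\pi L_u=L_v$ for every $\pi$ with $\pi\,\mathit{mem}(u)=\mathit{mem}(v)$. By (2) and the equality of types, these $\pi$ are exactly those mapping $\operatorname{supp}L_u$ onto $\operatorname{supp}L_v$. Such maps exist, and by (1) they all give the same language $\pi L_u$. Every $\pi$ with $\pi L_u=L_v$ is among them. So the condition is equivalent to $u\approx v$. ∎

**Proof of Lemma 7.** Represent a configuration $(p,v)$ by the state $(p,\text{type of }v)$ and the set of letters of $v$. The type of $v$ and the slot of $a$ determine the type of $va$. They therefore determine the applicable transition and the slots of the values it keeps.

Each transition of the DRA produces exactly one pair of a state and a register type. It suffices to keep these pairs, the initial pair, the pair of the given configuration if there is one, and a rejecting sink of rank 0 for missing transitions. ∎

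## B Missing Proofs of Section 4.1

**Proof of Lemma 9.** The first claim holds for $\varepsilon$. Every other $u'\in U$ equals $u^j$ for a word $u$ added earlier. Then $\delta(u,j)=(u',J_{u,j})$, so by induction $\mathcal H$ reaches $(u',J_{u,j})$ on $u\cdot j$. Applying $\pi_{u,j}$ to this run proves the claim for $u'$.

For the second claim, start the expansion in state $u$ with register word $\mathit{mem}(u)$. After the letter $j$, it stores $J_{u,j}$ in the order of last occurrence in $\mathit{mem}(u)\cdot j$. This word is $\mathit{mem}(u\cdot j)$, which has the type of $\mathit{mem}(u^j)$. In the explicit variant, $\mathit{mem}(u^j)=\mathit{mem}(u')$ for the target state $u'$. Hence the stated set of pairs is closed under transitions. It contains the initial pair, and all its members are reachable by the first claim. ∎

**Proof of Lemma 10.** Let $w=a_1\cdots a_\ell$ be the counterexample. We have $\ell\ge1$, because $\mathcal H$ classifies $\varepsilon$ correctly. Let $(u_i,X_i)$ be the configuration of $\mathcal H$ after $i$ letters, and put $z_i=a_{i+1}\cdots a_\ell$. Choose $\sigma_i\in G$ mapping $X_i$ onto $V_{|X_i|}$. Let $\beta_i$ be the truth value of
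$$z_i\in L_{u_i}\langle X_i\rangle,\qquad\text{equivalently}\qquad u_i\cdot\sigma_i(z_i)\in L.$$

The value $\beta_0$ tells whether $w\in L$, and $\beta_\ell$ tells whether $\mathcal H$ accepts $w$. These values differ and are known without queries. Binary search finds an $i$ with $\beta_{i-1}\ne\beta_i$ using at most $\lceil\log_2\ell\rceil$ membership queries.

Put $u=u_{i-1}$, $r=|X_{i-1}|$ and $j=\operatorname{slot}_{X_{i-1}}(a_i)$. Choose $\pi\in G$ with $\pi V_r=X_{i-1}$ and $\pi(j)=a_i$. By Definition 6, $X_i=\pi J_{u,j}$. Using Lemma 4(1), we obtain
$$\beta_{i-1}\iff a_iz_i\in\pi L_u\iff z_i\in\pi L_{u\cdot j}\iff z_i\in L_{u^j}\langle X_i\rangle\iff\sigma_i(z_i)\in L_{u^j}.$$
Thus $z=\sigma_i(z_i)$ belongs to exactly one of $L_{u^j}$ and $L_{u_i}$. The words $u^j$ and $u_i$ have equal rows by the construction of $\mathcal H$. ∎

**Proof of Theorem 11.** *Rows.* Adding suffixes keeps distinct rows distinct, so the rows of $U$ are always pairwise distinct.

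In the compact variant, $\approx$-equivalent normal words have equal rows. Hence $U$ contains at most one word from each $\approx$-class, and there are at most $M$ extensions.

In the explicit variant, $\cong$-equivalent normal words have equal residuals. Their memorable words have the same letters and the same type, so they are equal too. Hence $U$ contains at most one word from each $\cong$-class, and there are at most $m$ extensions.

Each extension costs one memorability query, and no other memorability queries are asked.

*Columns.* Normal words have exactly $N$ distinct residuals. The number of distinct sets $L_v\cap S$, with $v$ ranging over all normal words, therefore lies between 1 and $N$. By Lemma 10, every counterexample increases this number. So both variants receive at most $N-1$ counterexamples, ask at most $N$ equivalence queries, and keep $|S|\le N$.

Every word of $U\setminus\{\varepsilon\}$ is an extension. The table thus has at most $(M+1)N$ membership entries in the compact variant and $(m+1)N$ in the explicit one. Adding the cost of Lemma 10 gives the stated bounds.

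*Output.* The final $\mathcal H$ recognizes $L$. By Lemma 9, $L(u,V_r)=L_u$ for each $u\in U$ of rank $r$. If $\mathcal H$ reaches $(u,X)$ on a word $w$, then
$$L_w=L(u,X)=L_u\langle X\rangle.$$
Hence $w\approx u$ and $X=\operatorname{supp}L_w$. The register word of the expansion after $w$ is therefore $\mathit{mem}(w)$.

In the compact variant, the states of $\mathcal H$ now correspond bijectively to the $\approx$-classes. By Lemma 4(3), the states of its expansion correspond to the $\cong$-classes. In the explicit variant, Lemmas 9 and 4(3) give $w\cong u$, and we reach the same conclusion. In both cases the expansion is $\mathcal C_L$ up to the names of states.

*Time.* Words in the table have length at most $|U|$. Let $k$ be the largest rank. Each map $\pi_{u,j}$ interpolates between integers of size $O(k)$. It multiplies the denominator of a letter by $O(k)$ and increases its absolute value by $O(k)$. All words in the table therefore have polynomial bit size. Each suffix comes from a counterexample by a single interpolation. All other steps are table operations of polynomial cost. ∎

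## C Missing Proofs of Section 4.2

Fix $k\ge1$. Put $\Gamma=[2k+1]$, and write $\#$ for its element $1$. An *anchor* is a strictly increasing word $x$ of length $k$. We write $\operatorname{slot}_x$ for the slot map of its set of letters, applied letterwise. For $K\subseteq\Gamma^*$, define the data language
$$L[K]=\{xz\mid x\text{ is an anchor and }\operatorname{slot}_x(z)\in K\}.$$
For the anchor $x_0=2\cdot4\cdots 2k$, every word over $\Gamma$ is its own slot word.

All sorted automata below begin with $k$ states that store the anchor. They move to a rejecting sink if the input fails to increase. In all our targets every memorable word will be increasing. Lemma 4(3) then gives $N=n$ and $M=m$. The whole anchor will be memorable, so letting $k$ grow yields infinitely many targets.

### C.1 Proof of Theorem 12(1)

**The targets.** For $t\ge2$, put
$$g=10t^2+4,\qquad h=t^3,\qquad k=g+h,\qquad p=t^4.$$
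For $c\in[g/2]$, *cell* $c$ is the open interval between the anchor values with indices $2c-1$ and $2c$. We identify it with its slot $4c-1$. Call the first two cells $\mathbf 0$ and $\mathbf 1$. Divide the remaining $5t^2$ cells into blocks of five consecutive cells, indexed by $(i,j)\in[t]^2$. From left to right, the cells of block $(i,j)$ are
$$\lambda^0_{ij},\ \lambda^1_{ij},\ \mu_{ij},\ \rho^0_{ij},\ \rho^1_{ij}.$$

For $s\in\{0,1\}^t$, $i\in[t]$ and $b,c\in\{\mathbf0,\mathbf1\}$, put
$$y_i^s(b,c)=\begin{cases}\mu_{i1}\cdots\mu_{it}&\text{if }b=c,\\ \rho^{s_1}_{i1}\cdots\rho^{s_t}_{it}&\text{if }(b,c)=(\mathbf0,\mathbf1),\\ \lambda^{s_1}_{i1}\cdots\lambda^{s_t}_{it}&\text{if }(b,c)=(\mathbf1,\mathbf0).\end{cases}$$
Let $T_s\subseteq\Gamma^*$ consist of all words
$$b_1\cdots b_t\ \ c_1\,y^s_1(b_1,c_1)\ \cdots\ c_t\,y^s_t(b_t,c_t),\qquad b_i,c_i\in\{\mathbf0,\mathbf1\}.$$
Let $T_*$ consist of those in which $b_i=c_i$ for all $i$. This set does not depend on $s$. Every other word of $T_s$ spells out $s$, so:

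> (∗) $T_*\subseteq T_s$ for all $s$, and the sets $T_s\setminus T_*$ are nonempty and pairwise disjoint.

An *address* is a word $\alpha=\#^e a$ with $0\le e<p$ and $2g+2\le a\le 2k+1$. There are $P=2hp$ addresses, and none is a prefix of another. For each choice of *secrets* $s_\alpha\in\{0,1\}^t$, we take the target $L[K]$ with
$$K=\bigcup_\alpha\alpha\,T_{s_\alpha}\ \cup\ \#^pV_k.$$
By (∗), different choices give different targets.

**The targets are small.** After the anchor, a sorted automaton counts the letters in slot $\#$, using $p+1$ states of rank $k$. From the last of these states, every even slot leads to a final state of rank 0.

On completing an address $\alpha$ with secret $s$, the automaton keeps only the endpoints of the cells $\mathbf0,\mathbf1$ and of the cells $\lambda^{s_j}_{ij},\mu_{ij},\rho^{s_j}_{ij}$ for all $i,j$. It then enters the following component, which all addresses share.

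1. For $i=1,\dots,t$, read a letter in a cell $b_i\in\{\mathbf0,\mathbf1\}$. In each block $(i,j)$, delete the endpoints of the leftmost stored cell if $b_i=\mathbf0$, and those of the rightmost stored cell if $b_i=\mathbf1$.
2. For $i=1,\dots,t$, read a letter in a cell $c_i\in\{\mathbf0,\mathbf1\}$ and then $t$ more letters. The $j$th of them must lie in the left stored cell of block $(i,j)$ if $c_i=\mathbf0$, and in the right one if $c_i=\mathbf1$.

After the last test the automaton moves to the final state. All unspecified transitions lead to the rejecting sink.

After phase 1, block $(i,j)$ holds $(\mu_{ij},\rho^{s_j}_{ij})$ if $b_i=\mathbf0$, and $(\lambda^{s_j}_{ij},\mu_{ij})$ if $b_i=\mathbf1$. Hence the component accepts exactly the words whose slot word is in $T_s$.

The register positions used by each test and deletion depend only on the position in the input and on the current $b_i$ or $c_i$. The states need not record $s$ or any earlier bit. So $t+t(2t+1)$ states suffice for the component. All ranks are at most $k$, and therefore
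$$M\le(k+p+2t^2+2t+3)(2k+1)=(1+O(1/t))\,P.\tag{1}$$
The automaton stores only anchor values, and it never keeps a value that has been read twice. Thus all memorable words are increasing.

**Each word involves at most one secret.** A word *visits* $\alpha$ if it has the form $xz$, where $x$ is an anchor and $\operatorname{slot}_x(z)$ begins with $\alpha$. Its residual then depends on no secret other than $s_\alpha$. The same holds for the answers to its membership and memorability queries.

If $u$ visits no address, both answers are independent of all secrets. There are two cases.

- Suppose that $u$ is a prefix of a word $xz$ with $x$ an anchor and $\operatorname{slot}_x(z)=\#^p$. Then $u$ is rejected. For each anchor value $a$ in $u$, the word $xza$ is accepted, and it is rejected once the occurrence of $a$ in $u$ is moved slightly. So $\mathit{mem}(u)$ is exactly the part of the anchor read so far.
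- Otherwise $L_u$ is $\{\varepsilon\}$ or $\emptyset$, and the secrets do not affect which.

**Small hypotheses disagree with $T_*$.** Let $\mathcal H$ be a sorted automaton with fewer than $2^t-2$ states, and let $\alpha$ be an address. We claim that some $z\in\mathbb Q^{t^2+2t}$ satisfies
$$\mathcal H\text{ accepts }x_0\alpha z\iff\operatorname{slot}_{x_0}(z)\notin T_*.\tag{2}$$

Suppose not, and let $b\in\{\mathbf0,\mathbf1\}^t$. The words of length $t^2+t$ that $\mathcal H$ accepts after $x_0\alpha b$ then form the following product of cells:
$$B_b=\prod_{i=1}^t\bigl(b_i\times\mu_{i1}\times\dots\times\mu_{it}\bigr).$$
If $b$ and $b'$ lead to the same state, then $\pi B_b=B_{b'}$ for some $\pi\in G$. So $\pi$ maps the cell $b_i$ onto the cell $b'_i$ for every $i$. If $b$ contains both $\mathbf0$ and $\mathbf1$, the increasing map $\pi$ must send each of these two cells to itself, and so $b'=b$. The $2^t-2$ nonconstant words $b$ therefore lead to distinct states, a contradiction.

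**The teacher.** Initially every address is *open* and has all $2^t$ secrets as candidates. A word query that visits no open address has a determined answer, and the teacher gives it. The other queries are handled as follows.

- On $\mathsf{Mem}(u)$ with $u$ visiting an open $\alpha$, fix $s_\alpha$ to any candidate, close $\alpha$, and answer accordingly.
- On $\mathsf{MQ}(u)$ with $u$ visiting an open $\alpha$, answer as if $T_{s_\alpha}$ were $T_*$.
- On $\mathsf{EQ}(\mathcal H)$, convert $\mathcal H$ by Lemma 7 if it is a DRA. Choose an open $\alpha$ and a word $z$ satisfying (2). Return a word of the type of $x_0\alpha z$ whose letters are positive integers bounded by its length.

In the last two cases, the teacher discards the candidates for $s_\alpha$ that contradict its answer. By (∗), it discards at most one.

Suppose that a polynomial-time learner asks fewer than $P$ memorability queries. Then some address is always open. Consider the run as long as fewer than $2^t-2$ queries have been asked and all converted hypotheses have fewer than $2^t-2$ states. During this period the teacher can answer, and each open address retains at least two candidates. All answers are correct for every choice of remaining candidates.

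By (1), all targets have size polynomial in $t$, and so do all counterexamples. For large $t$, the time bound therefore forces the learner to halt within this period. At least two distinct targets are then consistent with its run, so it fails on one of them.

Hence a correct learner asks a $P$th memorability query. At that point the teacher fixes all remaining secrets to candidates and continues truthfully. By (1), $P\ge(1-\eta)M$ for large $t$. ∎

### C.2 Proof of Theorem 12(2) and (3)

Let $\Gamma_{\rm o}$ be the set of the $k+1$ odd slots. For a finite $K\subseteq\Gamma_{\rm o}^*$, put $K^\dagger=K\cup(\Gamma^*\setminus\Gamma_{\rm o}^*)$.

Suppose that a complete DFA over $\Gamma_{\rm o}$ with $e$ states accepts $K$. A sorted automaton for $L[K^\dagger]$ stores the anchor and simulates this DFA, moving to an accepting sink on any even slot. Thus
$$N\le k+e+2,\qquad M\le(2k+1)N.\tag{3}$$

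Memorability queries reveal nothing about $K$. Let $u$ be a prefix of an anchor, or an anchor followed by letters in odd slots, and let $a$ be an anchor value in $u$. Complete the anchor if necessary, and append more copies of $a$ than the length of any word in $K$. The resulting word is accepted. It is rejected once the occurrence of $a$ in $u$ is moved slightly. So $\mathit{mem}(u)$ is the part of the anchor read so far. For every other $u$, the residual is $\emptyset$ or $\mathbb Q^*$, and $\mathit{mem}(u)=\varepsilon$.

**Lemma 15.** Let $W_1,\dots,W_P\subseteq\Gamma_{\rm o}^*$ be pairwise disjoint sets of $D\ge2$ words each. Consider the targets $L[\{w_1,\dots,w_P\}^\dagger]$ with $w_i\in W_i$. Using only counterexamples $x_0w$ with $w\in\bigcup_iW_i$, a teacher can force every learner to reach a point at which
$$\#\mathsf{EQ}+\frac{\#\mathsf{MQ}}{D-1}\ge P.$$

*Proof.* The teacher keeps a set of candidates for each $w_i$, initially $W_i$.

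Suppose that a membership query consists of an anchor followed by a word whose slot word is a candidate in a set with at least two elements. The teacher answers negatively and removes this candidate. Every other word query has the same answer for all remaining targets.

On an equivalence query, the teacher picks a set with two distinct candidates $w,w'$ and returns $x_0w$. It shrinks the set to $\{w'\}$ if the hypothesis accepts $x_0w$, and to $\{w\}$ otherwise.

The learner cannot finish until all sets are singletons. Each set becomes a singleton through one equivalence query or through $D-1$ membership queries, and no query affects two sets. ∎

*Proof of (2).* Let $\gamma$ be the degree of the learner's time bound, and put $\ell=2\gamma+1$. Take $W_i=\#^{i-1}\cdot3\cdot\Gamma_{\rm o}^\ell$ for $i\in[k]$. Then $P=k$ and $D=(k+1)^\ell$.

A DFA with $k(\ell+2)+1$ states suffices, so (3) gives $N\le k(\ell+3)+3$ and $m=M=O(k^2)$. The counterexamples of Lemma 15 also have bit size $O(k^2)$. The learner therefore asks $O(k^{2\gamma})$ membership queries, which is less than $D-1$ for large $k$. Lemma 15 yields
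$$\#\mathsf{EQ}\ge k\ge N/(\ell+4).\qquad∎$$

*Proof of (3).* Suppose that the learner asks at most $Cn$ equivalence queries. Choose integers $p\ge k\ge\max(4,8C)$. For each $0\le i<p$ and each $a\in\Gamma_{\rm o}\setminus\{\#\}$, take the set $\{\#^i a\,\#^j\mid j\in[p]\}$. Then $P=pk$ and $D=p$.

A DFA needs $p$ states to count $i$, another $p+1$ to count down from $j$, and a sink. By (3), $n=N\le k+2p+4\le4p$ and $M\le9kp$. Hence $\#\mathsf{EQ}\le4Cp\le pk/2$. Lemma 15 yields
$$\#\mathsf{MQ}\ge\frac{(p-1)pk}{2}\ge\frac{3kp^2}{8}\ge\frac{MN}{96}.\qquad∎$$

## D Missing Proofs of Section 4.3

**Proof of Theorem 13.** By Lemma 7 and taking disjoint unions, it suffices to treat configurations of one sorted automaton $\mathcal B$. For a configuration $c$, let $L_i(c)$ be the set of words of length at most $i$ accepted from $c$. Write $c\cdot a$ for its successor on $a$.

*Representation.* For a state $q$ of rank $r$, put $C_i(q)=\operatorname{supp}L_i(q,V_r)\subseteq V_r$. For a state $q'$ of rank $r'$, write $q\equiv_iq'$ if $L_i(q',V_{r'})=\pi L_i(q,V_r)$ for some $\pi\in G$. Then
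$$\operatorname{supp}L_i(q,X)=\{x\in X\mid\operatorname{slot}_X(x)\in C_i(q)\}.$$
By Lemma 4(1), $L_i(q,X)=L_i(q',X')$ iff $q\equiv_iq'$ and the two least supports are equal. So $C_i$ and $\equiv_i$ let us test equality at level $i$ in polynomial time. At level 0, all supports are empty, and $\equiv_0$ separates final from nonfinal states.

*One refinement step.* For $c=(q,X)$ and $c'=(q',X')$, we have
$$L_{i+1}(c)=L_{i+1}(c')\iff q\equiv_0q'\ \text{ and }\ L_i(c\cdot a)=L_i(c'\cdot a)\text{ for all }a\in\mathbb Q.\tag{4}$$
Since runs commute with $G$, one letter from each slot of $X\cup X'$ suffices. We can thus test equality at level $i+1$ in polynomial time. Polynomially many such tests give the data for this level:

- A value $x\in V_r$ lies outside $C_{i+1}(q)$ iff $L_{i+1}(q,V_r)=L_{i+1}(q,V')$, where $V'=(V_r\setminus\{x\})\cup\{x+1\}$. Indeed, if $x$ is outside the least support, moving it changes nothing. If the languages are equal, then $V'$ is a support that omits $x$.
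- To test $q\equiv_{i+1}q'$, first check that $C_{i+1}(q)$ and $C_{i+1}(q')$ have the same size $e$. Choose $\pi,\pi'\in G$ mapping them onto $V_e$. By Lemma 4(1), it remains to test whether $L_{i+1}(q,\pi V_r)=L_{i+1}(q',\pi'V_{r'})$.

*Termination.* Truncation commutes with $G$. Hence $C_i(q)\subseteq C_{i+1}(q)$, and $\equiv_{i+1}$ refines $\equiv_i$. The number of $\equiv_i$-classes plus $\sum_q|C_i(q)|$ is therefore nondecreasing. It lies between 1 and $\|\mathcal B\|$, so levels $i$ and $i+1$ have the same data for some $i<\|\mathcal B\|$.

These two levels identify the same configurations. By (4), so do all later levels. Equality at level $i$ is thus equality of the accepted languages, which proves the claims on equivalence and the length bound.

*Witnesses and memorability.* For inequivalent configurations, find the least level at which they differ. If it is positive, (4) supplies a letter whose successors differ one level lower. Repeating this step gives a shortest separating word. We may choose each letter as a stored value, a midpoint of stored values, a stored value $\pm1$, or 0. Bit sizes then remain polynomial.

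To decide memorability, run $\mathcal B$ on $u$ to reach $(q,X)$. By Lemma 4(2), the memorable letters form $\operatorname{supp}L(q,X)\subseteq X$. As above, $x\in X$ belongs to this support iff moving it within the gap between its neighbors in $X$ changes the accepted language. This is one equivalence test. ∎

**Proof of Corollary 14.** The pairs in the proof of Lemma 7, together with the sink, also form a complete well-typed DRA for the given language. Hence $n\le|\Delta|+2$, and $m$ is polynomial in the input size.

Run the explicit variant of Algorithm 1. Answer membership queries by simulation, and the other queries by Theorem 13. By Theorem 11, this computes $\mathcal C_L$ in polynomial time. The same DRA is minimal over $\mathbb Z$ by [14, Sect. 3]. ∎
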